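\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{open}{Open Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\DS}{\mathtt{DS}}
\newcommand{\Ag}{\mathtt{A}}
\newcommand{\Ls}{\mathtt{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\title{List Learning and Mixtures of Learnable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest way to obtain a list learnable class is to mix ordinary learnable concepts: if every label is supplied by one of $r$ hypotheses from a PAC learnable class, then lists of size $r$ suffice. We ask whether all list learnable classes arise in this way. The uniform convergence theorem of Hanneke, Moran, and Waknine gives such a decomposition whenever it applies, and their counterexamples to list sample compression are mixtures too.

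We show that the answer is negative, and determine how badly the decomposition fails. There is a $2$-list learnable class such that every PAC learnable class, total or partial and over any label space, fits only $O(\log n)$ examples of some realizable sample of size $n$. The same separation holds between list sizes $k+1$ and $k$, for every $k$. With $m$ labels, there is a $2$-list learnable class that no learnable class approximates better than the $m$ constant functions do. In the other direction, we prove that a class is list learnable if and only if some PAC learnable class fits an unbounded number of examples in all of its large samples. The resulting bounds match our constructions.

Finally, we find the exact effect of uniform convergence over infinite label spaces. A class of $K$-lists with uniform convergence always splits into $\lceil K/2\rceil$-list learnable components, and $\lceil K/2\rceil$ cannot be lowered with any finite number of components. In particular, such classes reduce to ordinary learning for $K=2$, and need not for $K=3$.
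\end{abstract}

\section{Introduction}
In list learning a predictor may name $k$ labels for each instance, and it errs only when the true label is not among them. The model served as a tool in the characterization of multiclass learnability~\cite{BCDMY}, and its statistical side is by now well understood. Charikar and Pabbaraju~\cite{CP} proved that $k$-list learnability is governed by the dimension $\DS_k$. Pabbaraju~\cite{Pab26}, building on~\cite{HMMS}, found the optimal sample complexity. Hanneke, Moran, and Waknine~\cite{HMW} examined which classical principles carry over to lists. They showed that over finite label spaces uniform convergence does, while sample compression does not.

Much less is known about where list learnable classes come from. There is one obvious source. Suppose that the data is labeled by $r$ annotators, each following a hypothesis from a learnable class $\cH$, and that we are not told who labeled what. A single guess may then be hopeless, but $r$ guesses are enough. This picture also suggests how to learn: fit $r$ ``heads'' from $\cH$ and list their predictions, as in multiple choice learning~\cite{GBK}. Call $\C$ an \emph{$r$-mixture} of $\cH$ if for every $c\in\C$ there are $h_1,\dots,h_r\in\cH$ with $c(x)\in\{h_1(x),\dots,h_r(x)\}$ wherever $c$ is defined. Call it a \emph{mixture} of $\cH$ if this holds for some finite $r$.
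\begin{center}
\emph{Is every list learnable class a mixture of a PAC learnable class?}
\end{center}
A positive answer would mean that list learning is ordinary learning with a hidden assignment of examples to components.

Both main results of~\cite{HMW} point towards a positive answer. First, they prove that a $k$-list learnable class of $k$-lists over a finite label space satisfies uniform convergence. As we recall below, such a class is then a $k$-mixture of a learnable class. Second, their non-compressible classes are obtained, following~\cite{AHHM,Pab24}, by filling in the undefined values of a learnable partial class. Each of them is therefore either learnable, or a mixture of a learnable partial class and one constant function. These examples have no small covers, but ordinary learning still explains why they are list learnable.

The closest earlier work on the question itself is in the online model. Moran, Sharon, Tsubari, and Yosebashvili~\cite{MSTY} showed that an online list learnable class need not split into as many online learnable classes as its list size. Our question allows much more: any finite number of components, which need only be PAC learnable, and which may be partial or use infinitely many labels.

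\subsection{Our Contribution}
We state the results here and give the definitions in Section~\ref{sec:defs}. Throughout, ``learnable'' means $1$-list PAC learnable.

\subsubsection{Irreducibility}
The \emph{agreement} $\Ag(n\mid\C,\cH)$ is the largest $a$ such that every $\C$-realizable sample of $n$ distinct points has $a$ examples that are fitted by a single $h\in\cH$. If $\C$ is an $r$-mixture of $\cH$, then $\Ag(n\mid\C,\cH)\ge n/r$. Our main result is that the agreement can be exponentially smaller, for all learnable $\cH$ at once.

\begin{framed}
\begin{theorem}[List Learnability vs.\ Mixtures]\label{t:main}
For all $k,d\ge1$ there is a countable partial class $\C$ over $\X=\Y=\N$ with the following properties.
\begin{enumerate}
\item $\C$ has $(k+1)$-list mistake bound at most $d$. Both $\C$ and its free disambiguation $\hat\C$, which is a total class, have $\DS_{k+1}\le d$ and a $(k+1)$-list compression scheme of size $d$.
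\item For every $k$-list learnable class $\cH$,
\[
\Ag(n\mid\hat\C,\cH)\le\Ag(n\mid\C,\cH)=O\bigl((\log n)^{1/d}\bigr),
\]
where the constant depends only on $k$, $d$ and $\DS_k(\cH)$.
\end{enumerate}
In particular, there is a total $(k+1)$-list learnable class that is not a mixture of any $k$-list learnable class.
\end{theorem}
\end{framed}

For $k=d=1$ the class is very simple. Every point $x'$ carries a two-label hint about every other point $x$, and a sample is realizable when all hints within it are correct. A single example thus yields correct lists everywhere else. Yet consider a learner that assembles its lists from $r$ heads of a learnable class. On the uniform distribution over the sample of Item~2, its loss is $1-O(r\log n/n)$, however much data it receives.

\paragraph{Finite Label Spaces.}
With $m$ labels, every class is an $m$-mixture of the constant functions. More generally, it is an $\lceil m/k\rceil$-mixture of the functions that take at most $k$ values, and these form a $k$-list learnable class.
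\begin{center}
\emph{Does $(k+1)$-list learnability guarantee anything better than this trivial decomposition?}
\end{center}
It does not.
\begin{framed}
\begin{theorem}[Finite Label Spaces]\label{t:finite}
For all $m>k\ge1$ there is a total class $\C$ over $\Y=[m]$ with the following properties.
\begin{enumerate}
\item $\C$ has $(k+1)$-list mistake bound at most $3$. Hence it is $(k+1)$-list compressible and learnable.
\item For every $k$-list learnable class $\cH$ we have $\inf_n\Ag(n\mid\C,\cH)/n\le k/m$.
\end{enumerate}
Thus the least $r$ for which $\C$ is an $r$-mixture of a $k$-list learnable class is $\lceil m/k\rceil$.
\end{theorem}
\end{framed}

\subsubsection{A Characterization of List Learnability}
The agreement in Theorem~\ref{t:main} is small, but it still tends to infinity. This weak form of decomposability turns out to be equivalent to list learnability.
\begin{framed}
\begin{theorem}[List Learnability vs.\ Unbounded Agreement]\label{t:char}
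The following are equivalent for every class $\C$.
\begin{enumerate}
\item $\C$ is $k$-list learnable for some $k$.
\item There is a learnable class $\cH$ with $\Ag(n\mid\C,\cH)\to\infty$.
\end{enumerate}
Moreover, let $k,d\ge 1$. If $\DS_k(\C)\le d$, then some learnable $\cH$ has agreement $\Omega_{k,d}(\log^{(d)}n)$, where $\log^{(d)}$ is the $d$-fold logarithm. If $\C$ has $k$-list mistake bound at most $d$, then some learnable $\cH$ has agreement $\Omega_{k,d}\bigl((\log n)^{1/d}\bigr)$.
\end{theorem}
\end{framed}
Fix a list size $k\ge2$. By Theorems~\ref{t:main} and~\ref{t:char}, the best agreement that learnable classes can guarantee is of order exactly $\log n$ for classes with $\DS_k\le1$. For partial classes with mistake bound $d$ it is of order exactly $(\log n)^{1/d}$, for every $d$. For $\DS_k\le d$ with $d\ge2$ we do not determine the order.

\subsubsection{Uniform Convergence}
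Let $\C$ be a class of $K$-lists, so each $c\in\C$ assigns exactly $K$ labels to every point. Fix a linear order on the labels. The $j$-th \emph{order statistic} of $\C$ is the class
\[
\C_{(j)}=\{x\mapsto\text{the $j$-th smallest element of }c(x)\;:\;c\in\C\}.
\]
Clearly $\C$ is a $K$-mixture of $\bigcup_j\C_{(j)}$.

Suppose that $\Y$ is finite and $\C$ is $K$-list learnable. By~\cite{HMW}, $\C$ satisfies uniform convergence, so for each label $y$ the class $\{x\mapsto1[y\in c(x)]\}$ has finite VC dimension. By Sauer's lemma $\C$ has polynomially many restrictions to $n$ points. The same then holds for each $\C_{(j)}$, which is therefore learnable.
\begin{center}
\emph{What does uniform convergence imply about the components when $\Y$ is infinite?}
\end{center}
It halves their list size, and does no more.
\begin{framed}
\begin{theorem}[Uniform Convergence vs.\ Mixtures]\label{t:UC}\leavevmode
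\begin{enumerate}
\item Let $\C$ be a $K$-list class with uniform convergence, over any ordered label space. Then $\C_{(j)}$ is $\min(j,K+1-j)$-list learnable. Hence $\C$ is a $K$-mixture of a $\lceil K/2\rceil$-list learnable class.
\item For every $K\ge3$ there is a countable $K$-list class with uniform convergence that is not a mixture of any $(\lceil K/2\rceil-1)$-list learnable class.
\end{enumerate}
\end{theorem}
\end{framed}

\paragraph{Organization.}
Section~\ref{sec:defs} fixes definitions, and Section~\ref{sec:overview} explains the ideas of the proofs. Theorems~\ref{t:main} and~\ref{t:finite} are proved in Section~\ref{sec:irr}, Theorem~\ref{t:char} in Section~\ref{sec:char}, and Theorem~\ref{t:UC} in Section~\ref{sec:UC}. Section~\ref{sec:open} lists open questions.

\section{Basic Definitions}\label{sec:defs}
\subsection{Generalization}
We follow the terminology of~\cite{HMW}. A \emph{class} is a set of partial concepts $c:\X\to\Y\cup\{\star\}$, where $\star$ means ``undefined''. It is \emph{total} if $\star$ never occurs. In combinatorial statements, a \emph{sample} is a finite set of examples $(x,y)\in\X\times\Y$ with distinct points $x$, and we identify it with a partial concept. It is \emph{$\C$-realizable} if some $c\in\C$ extends it. For finite $U\subseteq\X$, we write $\C|_U\subseteq\Y^U$ for the set of realizable labelings of $U$.

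The loss of a list function $h$ under a distribution $\D$ is $\Ls_\D(h)=\Pr_{(x,y)\sim\D}[y\notin h(x)]$, and $\Ls_S(h)$ is its empirical counterpart. A class is \emph{$k$-list learnable} if some learning rule with lists of size at most $k$ has expected loss tending to $0$, uniformly over realizable distributions. As usual we suppress measurability issues for general classes. All of our counterexamples are countable. Realizable and agnostic list learnability are equivalent~\cite{CP,HMW}. Hence a finite union of $k$-list learnable classes is $k$-list learnable: run all the learners and choose among them by validation.

The \emph{free disambiguation} $\hat\C$ replaces $\star$, in each $c\in\C$, by a new label private to $c$. It is $k$-list learnable if and only if $\C$ is~\cite{HMW}.

A \emph{$K$-list class} is a set $\C\subseteq\binom{\Y}{K}^{\X}$. It satisfies \emph{uniform convergence} if
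\[
\eps_{\mathtt{UC}}(t\mid\C)=\sup_\D\;\E_{S\sim\D^t}\sup_{c\in\C}|\Ls_\D(c)-\Ls_S(c)|\longrightarrow0 .
\]
By the Vapnik--Chervonenkis theorem, this holds exactly when the sets $\{(x,y):y\in c(x)\}$ form a family of finite VC dimension.

\subsection{Compression and Mistake Bounds}
A \emph{$k$-list compression scheme of size $d$} maps sequences of $d$ examples to $k$-list functions, so that every nonempty realizable sample is fitted by the image of some sequence of its own examples. Repetitions are allowed. Such a scheme implies $k$-list learnability~\cite{CP,HMW}.

A class has \emph{$k$-list mistake bound at most $d$} if some deterministic online learner with $k$-lists misses at most $d$ labels on every realizable sequence. By ignoring correct rounds, we may assume that its current list function $h_T$ depends only on the sequence $T$ of examples missed so far. This gives a compression scheme of size $d$ in the standard way. The compressor feeds the learner missed examples from the sample until none remains, and pads the sequence with further examples, which the learner ignores.

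\subsection{Mixtures and Agreement}
In the next definition $\cH$ has the same domain as $\C$. It may be partial and may use additional labels.
\begin{definition}
A class $\C$ is an \emph{$r$-mixture} of $\cH$ if for every $c\in\C$ there are $h_1,\dots,h_r\in\cH$ with $c(x)\in\{h_1(x),\dots,h_r(x)\}$ whenever $c(x)\neq\star$. For a $K$-list class we require $c(x)\subseteq\{h_1(x),\dots,h_r(x)\}$. The \emph{agreement} of a class $\C$ with $\cH$ is
\[
\Ag(n\mid\C,\cH)=\min_S\;\max\{|S'|:S'\subseteq S\text{ is $\cH$-realizable}\},
\]
where $S$ ranges over the $\C$-realizable samples of size $n$. If there are none, the value is $n$.
\end{definition}
Allowing a different class for each $h_i$ changes nothing, since we can pass to their union.

\subsection{Combinatorial Dimensions}
Two vectors in $\Y^U$ are \emph{$x$-neighbors} if they differ at $x$ and nowhere else. A finite nonempty $W\subseteq\Y^U$ is a \emph{pseudo-cube of rank $k$} if each of its members has at least $k$ $x$-neighbors in $W$, for every $x\in U$. The dimension $\DS_k(\C)$ is the supremum of $|U|$ over the sets $U$ for which $\C|_U$ contains such a pseudo-cube. Fixing some coordinates of a pseudo-cube leaves a pseudo-cube on the others, so this property of $U$ passes to subsets.

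\begin{theorem}[\cite{CP}; \cite{BCDMY} for $k=1$]\label{t:CP}
A class is $k$-list learnable if and only if its $\DS_k$ dimension is finite.
\end{theorem}
These papers treat total classes. The partial case follows because $\C$ and $\hat\C$ have the same pseudo-cubes on two or more points. Indeed, a vector with a private label at $x$ has no $x'$-neighbor for $x'\ne x$.

Our lower bounds use only the following consequence. Let $u>\DS_k(\cH)$, let $x_1,\dots,x_u$ be distinct points, and let $J_1,\dots,J_u$ be ordered sets of $k+1$ labels each. The \emph{box} $J_1\times\dots\times J_u$ is a pseudo-cube of rank $k$, so it contains a labeling $(y_1,\dots,y_u)$ that is not $\cH$-realizable. Let $\phi_t$ be the rank of $y_t$ in $J_t$. We call $\phi\in[k+1]^u$ a \emph{forbidden pattern} of the box.

\section{Technical Overview}\label{sec:overview}
We describe the case $k=d=1$.

\subsection{Irreducibility}
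The lower bounds of~\cite{HMW} count the functions in a cover. This cannot work here, because a learnable class with infinitely many labels can have arbitrarily many restrictions to a finite set. We use instead that $\cH$ forbids one labeling in each box.

The difficulty is that $\cH$ chooses this labeling after seeing $\C$. We remove its freedom by Ramsey theory. On a suitable part of the domain and of the label space, all relevant boxes have one and the same forbidden pattern, say (low, high, high, low). Making an unknown object homogeneous in this way is familiar from lower bounds for private learning~\cite{ALMM}.

We then give each point three labels $a<y<b$ and let the \emph{median} $y$ be the true one. The label $y$ is high in the hint $\{a,y\}$ and low in the hint $\{y,b\}$. Every other point of the sample offers one of these two hints, at random. Any $C\log n$ examples then include a few whose hints about each other are unanimous and spell the forbidden pattern. So they cannot be fitted by $\cH$.

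\subsection{Lifting}
Theorems~\ref{t:finite} and~\ref{t:UC} need more control over how concepts overlap. In the first we have no private labels, and in the second we need bounded VC dimension. We arrange the concepts like planes in space: two of them meet in at most a line, and the boxes sit on the lines. Two examples then identify a line, and a third example off that line identifies the concept. Our main lemma shows that such an arrangement can retain the Ramsey property. Its proof adapts the partite construction of Ne\v{s}et\v{r}il and R\"odl~\cite{NR87,NR89}.

\subsection{The Positive Results}
If $\DS_k(\C)\le d$, then among any $d+1$ examples one label is determined by the others up to $k$ choices. Ramsey's theorem makes the choice constant on a large subsample, and such subsamples form a learnable class.

Under uniform convergence, two concepts whose minima agree on a long random sample each contain the other's minimum at most points. At those points the two minima are equal. The same holds for maxima, but not for medians. This is why medians appear in our constructions.

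\section{Irreducibility Proofs}\label{sec:irr}
\subsection{Technical Background}
We use four classical theorems. The first three can be found in~\cite{GRS}.

\paragraph{Ramsey's Theorem.}
For all $q,r,s$ there is $M$ such that every $r$-coloring of $\binom{[M]}{q}$ is constant on $\binom{Y}{q}$ for some $s$-set $Y$. For fixed $q\ge2$ and $r$, one can take $s=\Omega(\log^{(q-1)}M)$~\cite{ER}.

\paragraph{The Product Ramsey Theorem.}
For all $n,q,r,K$ there is $M$ such that every $r$-coloring of $\binom{[M]}{q}^n$ is constant on $\prod_{i=1}^n\binom{Y_i}{q}$ for some $K$-sets $Y_1,\dots,Y_n$.

\paragraph{The Hales--Jewett Theorem.}
A \emph{variable word} over a finite alphabet $A$ is an element $L$ of $(A\cup\{*\})^N\setminus A^N$. For $a\in A$, let $L[a]$ be the word obtained by replacing each $*$ with $a$. For all $A$ and $r$ there is $N$ such that every $r$-coloring of $A^N$ is constant on $\{L[a]:a\in A\}$ for some variable word $L$.

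\paragraph{The Ne\v{s}et\v{r}il--R\"odl Theorem~\cite{NR77,AH}.}
Fix $q$ and a finite set $\Sigma$. A \emph{structure} is a finite linearly ordered set in which every $q$-subset is marked by an element of $\Sigma$. A \emph{copy} of one structure in another is the image of an injection that preserves order and marks. For all structures $F,G$ and every $r$, there is a structure $G'$ such that every $r$-coloring of the copies of $F$ in $G'$ is constant on the copies of $F$ inside some copy of $G$.

\medskip
We also need a standard random construction, in the style of Erd\H{o}s and Hajnal~\cite{EH}.
\begin{lemma}\label{l:linear}
For all $u\ge2$, $s\ge1$ and $\delta\in(0,1)$ there are $N$ and pairwise disjoint families $\U_1,\dots,\U_s\subseteq\binom{[N]}{u}$ with two properties. Any two distinct sets in $\bigcup_i\U_i$ share at most one element. Every $I\subseteq[N]$ with $|I|\ge\delta N$ contains a member of each $\U_i$.
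\end{lemma}
\begin{proof}
Let $p=(\delta/2)^u$ and let $N$ be large. For each $i$ draw $\lceil8N/p\rceil$ independent uniform $u$-sets. A draw lies in a given $I$ with probability at least $p$. By Chernoff's bound, the probability that fewer than $4N$ of the draws for $i$ lie in $I$ is at most $e^{-N}$. The union bound over $i$ and $I$ gives $s2^Ne^{-N}=o(1)$.

Two draws share two or more elements with probability $O(N^{-2})$, so the expected number of such pairs is $O(1)$. Hence there is an outcome with at most $N$ such pairs in which every $I$ contains at least $4N$ draws for every $i$. Delete both draws of each such pair.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}
\paragraph{The Class.}
A \emph{hint structure} is a linearly ordered set together with a set $J(e,x)\in\binom{\N}{k+1}$ for every $(d+1)$-subset $e$ and every $x\in e$. Up to isomorphism there are countably many finite hint structures. Place them one after another along $\X=\N$, and choose the remaining hints arbitrarily. Let $\C$ consist of all partial concepts $c$ with finite support such that
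\[
c(x)\in J(e,x)\qquad\text{whenever }x\in e\subseteq\operatorname{supp}(c)\text{ and }|e|=d+1 .
\]

We verify Item~1. The online learner remembers the examples that it has missed. Once it has missed $d$ of them, on a set $T$ of points, it predicts $J(T\cup\{x\},x)$ at each $x\notin T$ and never errs again. This also gives a compression scheme of size $d$ for $\C$. The scheme extends to $\hat\C$, since an example with a private label identifies the concept. Finally, if $|e|=d+1$ then $\C|_e\subseteq\prod_{x\in e}J(e,x)$, and in this box every vector has only $k$ neighbors in each direction. So $\DS_{k+1}\le d$ for $\C$, and hence also for $\hat\C$.

For Item~2 we need a lemma that chooses the hints within the hard sample.
\begin{lemma}\label{l:roles}
Let $u\ge d+1$. There is $C=C(u,k,d)$ such that for all $n\ge2$ and $\phi\in[k+1]^u$, one can choose $\rho(e,i)\in[k+1]$ for all $i\in e\in\binom{[n]}{d+1}$ with the following property. Every $I\subseteq[n]$ of size $s=\lceil C(\log n)^{1/d}\rceil$ contains $i_1<\dots<i_u$ such that
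\begin{equation}\label{eq:roles}
\rho(e,i_t)=\phi_t\qquad\text{whenever }i_t\in e\subseteq\{i_1,\dots,i_u\}.
\end{equation}
\end{lemma}
\begin{proof}
Take $C$ large enough that $s\ge u$. Choose the values of $\rho$ independently and uniformly. A given $u$-set satisfies~\eqref{eq:roles} with probability $p=(k+1)^{-(d+1)\binom{u}{d+1}}$.

A $u$-subset of $I$ shares $d+1$ or more elements with at most $\binom{u}{d+1}\binom{s-d-1}{u-d-1}$ of the $u$-subsets of $I$. So we can greedily find
\[
\frac{\binom su}{\binom{u}{d+1}\binom{s-d-1}{u-d-1}}=\frac{\binom{s}{d+1}}{\binom{u}{d+1}^2}\ge\alpha s^{d+1}
\]
$u$-subsets of $I$ that pairwise share at most $d$ elements, where $\alpha=\alpha(u,d)>0$. The corresponding events depend on disjoint sets of values of $\rho$. Hence the probability that some $I$ fails is at most $n^s\exp(-p\alpha s^{d+1})$. This is less than $1$ for large $C$.
\end{proof}

\begin{proof}[Proof of Item 2]
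The first inequality holds because every $\C$-realizable sample is $\hat\C$-realizable. For the second, let $u=1+\max(d,\DS_k(\cH))$, which is finite by Theorem~\ref{t:CP}, and let $n\ge u$. By Ramsey's theorem, choose $M$ such that every coloring of the $(k+1)u$-subsets of $[M]$ with $(k+1)^u$ colors has a homogeneous set of size $(2k+1)n$.

\emph{Step 1: homogeneity in the domain.}
Cut each $(k+1)u$-set $Q\subseteq[M]$ into consecutive $(k+1)$-sets $J_1<\dots<J_u$. Let $F_Q$ be the hint structure on $[u]$ with $J(e,t)=J_t$ for all $e\ni t$. Color each copy $x_1<\dots<x_u$ of $F_Q$ in $\X$ by a forbidden pattern of the box $J_1\times\dots\times J_u$ on these points.

Let $G$ be a finite hint structure, with hints in $\binom{[M]}{k+1}$, that contains a copy of every such structure on at most $n$ points. These are structures in the sense of the Ne\v{s}et\v{r}il--R\"odl theorem, with $q=d+1$ and $\Sigma=\binom{[M]}{k+1}^{d+1}$. Starting from $G$, apply the theorem successively, once for each $F_Q$. The resulting structure has a copy in $\X$. Going through the applications in reverse order, we find a copy $G^*$ of $G$ in $\X$ in which all copies of $F_Q$ have the same color $\psi(Q)$, for every $Q$.

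\emph{Step 2: homogeneity in the labels.}
By the choice of $M$, there is a set of $(2k+1)n$ labels on whose $(k+1)u$-subsets $\psi$ takes a single value $\phi$. Cut this set into consecutive $(2k+1)$-sets $Y_1<\dots<Y_n$, and let $y_i$ be the median of $Y_i$. For $j\in[k+1]$, let $Y_i^{j}$ be the set of $k+1$ consecutive elements of $Y_i$ in which $y_i$ has rank $j$.

\emph{Step 3: the sample.}
Take $\rho$ and $s$ from Lemma~\ref{l:roles} for this $\phi$. The hint structure on $[n]$ given by $J(e,i)=Y_i^{\rho(e,i)}$ has a copy $x_1<\dots<x_n$ in $G^*$. All of its hints about $x_i$ contain $y_i$. So $S=\{(x_i,y_i)\}_{i=1}^n$ is $\C$-realizable.

Any $s$ examples of $S$ include examples $i_1<\dots<i_u$ that satisfy~\eqref{eq:roles}. Their points form a copy of $F_Q$ in $G^*$, where $Q=\bigcup_tY_{i_t}^{\phi_t}$. This copy has color $\psi(Q)=\phi$, and $y_{i_t}$ has rank $\phi_t$ in $Y_{i_t}^{\phi_t}$. So these $u$ examples are not $\cH$-realizable. Therefore $\Ag(n\mid\C,\cH)<s=O((\log n)^{1/d})$.
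\end{proof}

\subsection{Main Lemma: Lifting With Small Intersections}
Let $Z$ be a finite set that is partitioned into \emph{columns}. A subset of $Z$ is \emph{thin} if it lies within one column. A \emph{template} is a set $B\subseteq Z$ together with a family of non-thin subsets of $B$, called its \emph{lines}, any two of which have a thin intersection.

Let $\pi:V\to Z$ be a map from a finite set of \emph{vertices}. We say that $v$ lies \emph{above} $\pi(v)$, and that a subset of $V$ is thin if its image is. A \emph{lift} of a template $B$ is a set $P\subseteq V$ that $\pi$ maps bijectively onto $B$. The lines of $P$ are the subsets of $P$ that correspond to the lines of $B$. An \emph{arrangement} consists of $V$, $\pi$, and a finite indexed family of lifts, called \emph{planes}. Each plane comes with the template that it lifts. The lines of an arrangement are the lines of its planes, regarded as subsets of $V$.

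\begin{lemma}[Lifting Lemma]\label{l:lift}
For every finite indexed family of templates and every $r$, there is an arrangement with the following properties.
\begin{enumerate}
\item[(a)] The intersection of two distinct planes is either thin or a line of both.
\item[(b)] For every $r$-coloring $\chi$ of its lines, there is an $r$-coloring $\psi$ of the subsets of $Z$ such that each template lifts to some plane all of whose lines $\lambda$ satisfy $\chi(\lambda)=\psi(\pi(\lambda))$.
\end{enumerate}
\end{lemma}

We first record three consequences of (a).
\begin{claim}\label{c:geometry}
In an arrangement that satisfies (a), the following hold.
\begin{enumerate}
\item[(i)] A line that meets a plane $P$ in a non-thin set is a line of $P$.
\item[(ii)] Two lines with a non-thin intersection are equal.
\item[(iii)] If $\{v,v'\}$ is not thin and lies in more than one plane, then there is a line $\lambda$ such that any two planes containing $v$ and $v'$ meet exactly in $\lambda$, and $\lambda$ is a line of each of them.
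\end{enumerate}
\end{claim}
\begin{proof}
For (i), let $\lambda$ be a line of a plane $P'\ne P$. By (a), $P\cap P'$ is a line of both planes. It meets $\lambda$ in a non-thin set, and both are lines of $P'$, so it equals $\lambda$. For (ii), Item (i) shows that the two lines are lines of one plane, so they coincide. Item (iii) follows from (a) and (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lift}]
Let $\sigma_1,\dots,\sigma_q$ be the subsets of $Z$ that are lines of some template. Let $\Pi_0$ consist of pairwise disjoint lifts, one for each template. We construct $\Pi_i$ from $\Pi_{i-1}$, and show that $\Pi_q$ has both properties.

\emph{Construction.}
Write $\sigma=\sigma_i$, and let $A$ be the set of lines $a$ of $\Pi_{i-1}$ with $\pi(a)=\sigma$. For $a\in A$ and $z\in\sigma$, let $a(z)$ be the vertex of $a$ above $z$. Take $N$ from the Hales--Jewett theorem for $A$ and $r$. For each variable word $L$, define an injective map $e_L$ on the vertices of $\Pi_{i-1}$ as follows.
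\begin{itemize}
\item If $\pi(v)=z\in\sigma$, then $e_L(v)$ is the $N$-tuple whose $t$-th entry is $v$ if $L_t=*$, and is $L_t(z)$ otherwise.
\item If $\pi(v)\notin\sigma$, then $e_L(v)$ is the new symbol $(v,L)$.
\end{itemize}
The vertices of $\Pi_i$ are all these images. We set $\pi(e_L(v))=\pi(v)$. This is well defined, because all entries of a tuple lie above the same element. The planes of $\Pi_i$ are the sets $e_L(P)$, indexed by the pairs $(L,P)$, and $e_L(P)$ lifts the same template as $P$. For a word $w\in A^N$ put
\[
\langle w\rangle=\{(w_1(z),\dots,w_N(z)):z\in\sigma\}.
\]
Then $e_L(a)=\langle L[a]\rangle$ for $a\in A$. Every word has the form $L[a]$, so every $\langle w\rangle$ is a line of $\Pi_i$.

\emph{Property (a).}
It holds in $\Pi_0$. Assume that it holds in $\Pi_{i-1}$, and consider distinct planes $e_L(P)$ and $e_{L'}(P')$. If $L=L'$, then (a) is inherited from $P$ and $P'$. Let $L\ne L'$. The intersection then consists of tuples, so it projects onto a set $E\subseteq\sigma$. Suppose that $E$ is not thin.

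If $L$ and $L'$ had their stars in the same positions, then for some $t$ the lines $L_t\ne L'_t$ would agree above $E$. This contradicts Claim~\ref{c:geometry}(ii). So, by symmetry, we may assume that $L_t=*$ and $L'_t=a\in A$ for some $t$. Comparing $t$-th entries shows that $a(z)\in P$ for all $z\in E$. By Claim~\ref{c:geometry}(i), $a$ is a line of $P$.

Now take $t'$ with $L'_{t'}=*$, and let $a'$ be the $t'$-th letter of $L[a]$. Comparing $t'$-th entries shows that $a'(z)\in P'$ for all $z\in E$, so $a'$ is a line of $P'$. In every position the letters of $L[a]$ and $L'[a']$ agree above $E$. By Claim~\ref{c:geometry}(ii), $L[a]=L'[a']$. Thus $\langle L[a]\rangle$ is a line of both planes. It is their entire intersection, because the intersection lies above $\sigma$ and $\pi$ is injective on each plane.

\emph{Property (b).}
Let $\chi$ color the lines of $\Pi_q$. Apply the Hales--Jewett theorem to the coloring $w\mapsto\chi(\langle w\rangle)$ of the words used in the last step. It gives $L$ such that $\chi\circ e_L$ is constant on the lines of $\Pi_{q-1}$ that project onto $\sigma_q$. Let $\psi(\sigma_q)$ be this color. Repeat the argument with the coloring $\chi\circ e_L$ of the lines of $\Pi_{q-1}$, and continue down to $\Pi_0$.

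The composition of the chosen maps preserves $\pi$, and sends each plane of $\Pi_0$ to a plane of $\Pi_q$ that lifts the same template. Every line of these planes that projects onto $\sigma_i$ has color $\psi(\sigma_i)$. Define $\psi$ arbitrarily on the remaining subsets of $Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:finite}}
\paragraph{The Class.}
We build one arrangement for each $u\ge2$. Below, $J$ ranges over $\binom{[m]}{k+1}$, and $s=\binom{m}{k+1}$. Take $N$ and families $(\U_J)_J$ from Lemma~\ref{l:linear} with $\delta=1/(us)$. Choose $n$ such that every coloring of $\binom{[n]}{u}$ with $(k+1)^{us}$ colors has a homogeneous set of size $Nm$. Let $Z=[n]\times\{0,1,\dots,m\}$, with columns $\{x\}\times\{0,1,\dots,m\}$.

There is one template for each choice of a set $W\subseteq[n]$ of size $Nm$ and of labelings $y^J\in J^u$ for all $J$. Write $W=\{x_{a,y}:a\in[N],\,y\in[m]\}$, so that the order on $W$ is the lexicographic order on the pairs $(a,y)$. We call $y$ the \emph{label} of $x_{a,y}$, and $\{x_{a,y}:y\in[m]\}$ the $a$-th \emph{group}. The template is the set $W\times\{0,1,\dots,m\}$. For each $J$ and each $\{a_1<\dots<a_u\}\in\U_J$ it has the line
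\[
\{x_{a_1,y^J_1},\dots,x_{a_u,y^J_u}\}\times(\{0\}\cup J).
\]
By Lemma~\ref{l:linear}, two of these lines share at most one column.

Apply Lemma~\ref{l:lift} with $r=(k+1)^u$. Let $\X_u$ be the set of vertices above $[n]\times\{0\}$, and let the domain $\X$ be the disjoint union of the sets $\X_u$. Each plane $P$ defines a total concept $c_P:\X\to[m]$. If $v\in P$ lies above $(x,0)$, then $c_P(v)$ is the label of $x$ in the template of $P$. Everywhere else $c_P(v)=1$. Let $\C$ consist of all these concepts, for all $u$.

Each line $\lambda$ contains $u$ points of $\X$, and its projection determines a set $J_\lambda$ of $k+1$ labels. If $\lambda$ is a line of $P$, then $c_P$ takes values in $J_\lambda$ on these points.

\paragraph{The Mistake Bound.}
Let the target be $c_P$. The learner predicts $1$, except at points that it has already missed, until it has made two mistakes. These occur at distinct points $v,v'\in P\cap\X$, so $\{v,v'\}$ is not thin. If only one plane contains both points, the target is known. Otherwise let $\lambda$ be the line of Claim~\ref{c:geometry}(iii). The learner now predicts $J_\lambda$ on $\lambda$ and $1$ elsewhere. A third mistake can occur only at a point of $P\setminus\lambda$. No other plane contains this point together with $v$ and $v'$, so the target is then known.

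\paragraph{The Agreement.}
Let $\cH$ be $k$-list learnable, and take any $u>\max(1,\DS_k(\cH))$. In the arrangement for $u$, color each line $\lambda$ by a forbidden pattern of the box $J_\lambda^u$ on its $u$ points of $\X$, listed in the order of their columns. Let $\psi$ be given by Lemma~\ref{l:lift}(b).

Color each $U\in\binom{[n]}{u}$ by the vector $\bigl(\psi(U\times(\{0\}\cup J))\bigr)_J$. Take a homogeneous set $W$ of size $Nm$, and let $(\phi^J)_J$ be its color. Let $y^J\in J^u$ be the labeling whose ranks are $\phi^J$. Let $P$ be the plane that Lemma~\ref{l:lift}(b) provides for the template $(W,(y^J)_J)$. On each line of $P$, the labels of $c_P$ follow the forbidden pattern of that line. So they are not $\cH$-realizable.

Let $S$ be the restriction of $c_P$ to the $Nm$ points of $P\cap\X$, which we identify with $W$. Consider $S'\subseteq S$ with $|S'|>(k/m+1/u)Nm$. More than $N/u$ groups contain at least $k+1$ points of $S'$, since otherwise $|S'|\le kN+mN/u$. So for some $J$, more than $\delta N$ indices $a$ have all the points $x_{a,y}$, $y\in J$, in $S'$. These indices contain a member of $\U_J$. Thus $S'$ contains the $u$ points of a line of $P$, and it is not $\cH$-realizable. We conclude that
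\[
\frac{\Ag(Nm\mid\C,\cH)}{Nm}\le\frac km+\frac1u .
\]
Letting $u\to\infty$ proves Item~2. If $\C$ is an $r$-mixture of $\cH$, then Item~2 gives $1/r\le k/m$. \qed

\section{Characterization Proofs}\label{sec:char}
The next lemma restates, as a coloring, the greedy orientation of the one-inclusion graph from~\cite{BCDMY,CP}.
\begin{lemma}\label{l:color}
Let $\DS_k(\C)\le d$ and $|U|=d+1$. Then $\C|_U$ can be colored by pairs $(x,j)\in U\times[k]$ so that two vectors of color $(x,j)$ are never $x$-neighbors.
\end{lemma}
\begin{proof}
By compactness it suffices to color each finite nonempty $W\subseteq\C|_U$. Since $W$ is not a pseudo-cube of rank $k$, there are $w\in W$ and $x\in U$ such that $w$ has fewer than $k$ $x$-neighbors in $W$. Color $W\setminus\{w\}$ by induction. Then give $w$ a color $(x,j)$ that none of these neighbors has.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:char}]
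\emph{Item 1 implies Item 2.}
Let $\DS_k(\C)\le d$ with $d\ge1$, and order $\X$ linearly. Color all realizable samples of size $d+1$ by Lemma~\ref{l:color}. Record a color as $(i,j)\in[d+1]\times[k]$, where $i$ is the position of $x$ in $U$. Let $\cH_{i,j}$ be the class of $\C$-realizable samples all of whose subsamples of size $d+1$ have color $(i,j)$.

If $|U|=d+1$, then no two members of $\cH_{i,j}|_U$ are neighbors in the $i$-th direction. Hence $\DS_1(\cH_{i,j})\le d$, and the finite union $\cH=\bigcup_{i,j}\cH_{i,j}$ is learnable. By Ramsey's theorem, every $\C$-realizable sample of size $n$ contains a member of $\cH$ of size $\Omega_{k,d}(\log^{(d)}n)$.

\emph{Item 2 implies Item 1.}
Let $D=\max(1,\DS_1(\cH))$, and fix $n$ with $\Ag(n\mid\C,\cH)\ge D+1$. Apply Lemma~\ref{l:color} to $\cH$ with $k=1$. It marks one point in each $\cH$-realizable sample of size $D+1$. Two samples with the same points and the same marked point $x$ are not $x$-neighbors.

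Suppose that $W\subseteq\C|_U$ is a pseudo-cube of rank $k$, where $|U|=n$. For each $w\in W$ choose a $(D+1)$-set $U_w\subseteq U$ on which $w$ is $\cH$-realizable, and let $x_w\in U_w$ be the marked point. Fix $x\in U$, and partition $W$ according to the values outside $x$. Each part has at least $k+1$ members. Within a part, the members with $x_w=x$ have distinct sets $U_w$, so there are at most $\binom{n-1}{D}$ of them. Summing over the parts and over $x$ gives
\[
|W|\le n\binom{n-1}{D}\frac{|W|}{k+1}.
\]
This is false for $k=n\binom{n-1}{D}$. For this $k$ we get $\DS_k(\C)<n$, so $\C$ is $k$-list learnable.

\emph{Classes with a mistake bound.}
We use the end-homogeneous sequences of Erd\H{o}s and Rado~\cite{ER}. Let $h_T$ be the list functions of a $k$-list learner with at most $d$ mistakes. Define $h_T$ arbitrarily for sequences $T$ that cannot occur, and fix an order within every list. For a sequence $T$ of at most $d$ examples and an example $z=(x,y)$, let $\iota(T,z)$ be the position of $y$ in $h_T(x)$, or $0$ if $y\notin h_T(x)$. Call a sequence of examples \emph{regular} if, for each subsequence $T$ of length at most $d$, the function $\iota(T,\cdot)$ is constant on the terms that come after $T$. For empty $T$ this means all terms. Subsequences of regular sequences are regular.

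Let $S$ be a realizable sample of size $n$. Begin with a largest $R\subseteq S$ on which $\iota(\emptyset,\cdot)$ is constant. In step $i$, remove any example from $R$ and call it $z_i$. Then replace $R$ by a largest subset on which $\iota(T,\cdot)$ is constant for every subsequence $T$ of $z_1,\dots,z_i$ that ends in $z_i$ and has length at most $d$. At most $(s+1)^d$ sequences $T$ are considered in the first $s$ steps. So after these steps
\[
|R|\ge n(k+1)^{-(s+1)^d}-s .
\]
Hence $S$ contains a regular sequence of length $\Omega_{k,d}((\log n)^{1/d})$.

Let $\cH$ be the class of $\C$-realizable samples that have a regular ordering. It is closed under taking subsamples. It remains to show that $\cH$ is learnable, and we give it a $1$-list compression scheme of size $d+1$. Given a regular ordering $z_1,\dots,z_s$, let $T=(z_1,\dots,z_t)$ be the longest prefix on which the online learner errs in every round. Then $t\le d$. Keep $T$, and also $z_{t+1}$ if $t<s$, padding by repetition. If $t=s$ we have kept the whole sample. Otherwise the reconstructor runs the learner to recover $T$ and $j=\iota(T,z_{t+1})\ne0$. By regularity, the $j$-th entry of $h_T$ is correct on every term after $T$. So the reconstructor outputs the kept labels at the kept points, and this entry elsewhere.
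\end{proof}

\section{Uniform Convergence Proofs}\label{sec:UC}
\subsection{Order Statistics Need Only Half the List}
\begin{proof}[Proof of Item 1 of Theorem~\ref{t:UC}]
Put $\beta=1/(j+1)$, and choose $t$ with $\eps_{\mathtt{UC}}(t\mid\C)<\beta^2/4$. We show that $\DS_j(\C_{(j)})<2t$, so that $\C_{(j)}$ is $j$-list learnable. Reversing the order on $\Y$ then shows that it is also $(K+1-j)$-list learnable.

Suppose that $W\subseteq\C_{(j)}|_U$ is a pseudo-cube of rank $j$ with $|U|\ge2t$. For each $w\in W$ fix a concept $c^w\in\C$ whose $j$-th order statistic on $U$ is $w$. Draw independently a uniform $w\in W$, a uniform sequence $T\in U^t$, and a uniform $x\in U$. Then draw $w'$ uniformly from the members of $W$ that agree with $w$ on $T$. We bound
\[
p=\Pr\bigl[w_x\notin c^{w'}(x)\bigr]
\]
from both sides.

Condition on $w$, and let $\D$ be the uniform distribution on its examples. The sequence $T$, labeled by $w$, is drawn from $\D^t$, and $c^{w'}$ has empirical loss $0$ on it. Hence $p\le\eps_{\mathtt{UC}}(t\mid\C)<\beta^2/4$.

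Now condition instead on $T$, on a point $x$ that does not occur in $T$, and on the values of $w$ on $T$. Then $w$ and $w'$ are independent and uniform on the set $W'$ of members of $W$ with these values. The set $W'$ contains all $x$-neighbors in $W$ of its members. It therefore splits into parts of size at least $j+1$, within each of which the labels at $x$ are distinct. So each label has probability at most $\beta$ under the common law of $w_x$ and $w'_x$.

Let $F(y)$ be the probability, under this law, of the labels strictly smaller than $y$. Exactly $j-1$ labels smaller than $w'_x$ belong to $c^{w'}(x)$. So, given $w'$, the probability that $w_x\notin c^{w'}(x)$ is at least $\bigl(F(w'_x)-(j-1)\beta\bigr)_+$. The quantile transform couples $w'_x$ with a uniform $\xi\in[0,1]$ such that $F(w'_x)\ge\xi-\beta$. Averaging over $w'$, the probability is at least
\[
\E(\xi-j\beta)_+=\frac{(1-j\beta)^2}{2}=\frac{\beta^2}{2}.
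\]
Since $x$ avoids $T$ with probability at least $1/2$, we obtain $p\ge\beta^2/4$. This is a contradiction.

Finally, $\min(j,K+1-j)\le\lceil K/2\rceil$ for all $j$. So $\bigcup_j\C_{(j)}$ is $\lceil K/2\rceil$-list learnable.
\end{proof}

\subsection{Half the List Is Necessary}
\begin{proof}[Proof of Item 2 of Theorem~\ref{t:UC}]
Let $k=\lceil K/2\rceil-1$, so that $k\ge1$ and $K\ge2k+1$. The \emph{center} of an ordered $K$-set is its $(k+1)$-st smallest element. It has at least $k$ elements on each side. So for each $j\in[k+1]$, some $(k+1)$-subset contains the center with rank $j$.

\emph{The class.}
For each $u\ge2$, take $N$ and a family $\U\subseteq\binom{[N]}{u}$ from Lemma~\ref{l:linear} with $s=1$ and $\delta=1/u$. Take $M$ from the product Ramsey theorem for $N$ factors, subsets of size $k+1$, homogeneous sets of size $K$, and $(k+1)^{u|\U|}$ colors. Let $Z=[N]\times[M]$, with columns $\{x\}\times[M]$.

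A template is specified by $K$-sets $Y_1,\dots,Y_N\subseteq[M]$ and, for all $x\in U\in\U$, a $(k+1)$-set $J_{U,x}\subseteq Y_x$. It is the set $\bigcup_x\{x\}\times Y_x$, with one line $\bigcup_{x\in U}\{x\}\times J_{U,x}$ for each $U\in\U$. Two of its lines share at most one column. Apply Lemma~\ref{l:lift} to all these templates, with $r=(k+1)^u$.

Let $\X_u$ be a copy of $[N]$, and let $\X$ be the disjoint union of the sets $\X_u$. The vertices serve as labels. A plane $P$ defines a $K$-list concept $c_P$. For $x\in\X_u$, the list $c_P(x)$ consists of the $K$ vertices of $P$ above column $x$. Outside $\X_u$ it consists of $K$ labels private to $P$. Let $\C$ be the class of all these concepts, for all $u$. Within a plane or a line, we order the vertices above a column by their projections to $[M]$.

\emph{Uniform convergence.}
Suppose that the sets $\{(x,y):y\in c(x)\}$ shatter a set $E$ of more than $K$ examples. No example in $E$ has a private label, since such an example belongs to only one concept. Some concept contains all of $E$. So we may view $E$ as a set of vertices of one plane $P$. As $|E|>K\ge3$, it contains distinct vertices $v_1,v_2,v_3,v_4$ such that $\{v_1,v_2\}$ is not thin. By shattering, there are planes $P'$ and $P''$ with
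\[
P'\cap E=\{v_1,v_2\}\qquad\text{and}\qquad P''\cap E=\{v_1,v_2,v_3\}.
\]
Both differ from $P$, because they omit $v_4$. But $P\cap P'\ne P\cap P''$, contrary to Claim~\ref{c:geometry}(iii). So the VC dimension is at most $K$, and $\C$ satisfies uniform convergence.

\emph{The class is not a mixture.}
Suppose that $\C$ is an $r_0$-mixture of a $k$-list learnable class $\cH$. Take $u>\max(r_0,\DS_k(\cH))$, and consider the arrangement for $u$. Each line gives $k+1$ labels to each of the $u$ points of some $U\in\U$, so it defines a box. Color the line by a forbidden pattern of this box. Let $\psi$ be given by Lemma~\ref{l:lift}(b).

Color each $(J_1,\dots,J_N)\in\binom{[M]}{k+1}^N$ by the vector
\[
\Bigl(\psi\Bigl(\bigcup_{x\in U}\{x\}\times J_x\Bigr)\Bigr)_{U\in\U}.
\]
By the choice of $M$, there are $K$-sets $Y_1,\dots,Y_N$ such that this vector takes a single value $(\phi^U)_{U\in\U}$ whenever $J_x\subseteq Y_x$ for all $x$. For each $U=\{x_1<\dots<x_u\}\in\U$, choose $J_{U,x_t}\subseteq Y_{x_t}$ in which the center of $Y_{x_t}$ has rank $\phi^U_t$. This specifies a template. Let $P$ be the plane that Lemma~\ref{l:lift}(b) provides for it, and let $f(x)$ be the center of $c_P(x)$ for $x\in\X_u$.

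For each $U\in\U$, the line of $P$ over $U$ has color $\phi^U$, and $f|_U$ is the labeling in its box with exactly these ranks. So $f|_U$ is not $\cH$-realizable. By Lemma~\ref{l:linear}, every $h\in\cH$ agrees with $f$ on fewer than $N/u$ points. On the other hand, $c_P$ is covered by $r_0$ members of $\cH$. One of them agrees with $f$ on at least $N/r_0>N/u$ points, a contradiction.
\end{proof}

\section{Open Questions}\label{sec:open}
The counterexamples of~\cite{HMW} are mixtures of learnable classes and are not compressible. The classes of Theorems~\ref{t:main} and~\ref{t:finite} are compressible and have no nontrivial decomposition. So compressibility and decomposability are independent properties, and list learnability implies neither.

Our bounds on the agreement match for dimension one and for every mistake bound. For larger dimension they are $\log^{(d)}n$ and $(\log n)^{1/d}$.
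\begin{open}
Let $k,d\ge2$. Is there $\alpha=\alpha(k,d)>0$ such that every class with $\DS_k\le d$ has agreement $\Omega((\log n)^{\alpha})$ with some learnable class?
\end{open}

Our classes are combinatorial, and we do not know whether irreducibility occurs in geometric models. The natural test case is the large-margin setting of the list Perceptron~\cite{MSTY}. Let an instance be a finite sequence $(x_y)_y$ of unit vectors in a Hilbert space. A unit vector $w$ labels it by $\arg\max_y\langle w,x_y\rangle$, provided that the largest score exceeds the $(k+1)$-st largest by at least $\gamma$. Otherwise the label is undefined.
\begin{open}
Is this class a mixture of a learnable class for all $k$ and $\gamma>0$?
\end{open}

\begin{thebibliography}{99}\small
\bibitem{AH} F.~Abramson and L.~Harrington. Models without indiscernibles. \emph{Journal of Symbolic Logic}, 43, 1978.
\bibitem{AHHM} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. \emph{FOCS}, 2021.
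\bibitem{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. \emph{STOC}, 2019.
\bibitem{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. \emph{FOCS}, 2022.
\bibitem{CP} M.~Charikar and C.~Pabbaraju. A characterization of list learnability. \emph{STOC}, 2023.
\bibitem{EH} P.~Erd\H{o}s and A.~Hajnal. On chromatic number of graphs and set-systems. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 17, 1966.
\bibitem{ER} P.~Erd\H{o}s and R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proceedings of the London Mathematical Society} (3), 2, 1952.
\bibitem{GRS} R.~Graham, B.~Rothschild, and J.~Spencer. \emph{Ramsey Theory}. Wiley, second edition, 1990.
\bibitem{GBK} A.~Guzm\'an-Rivera, D.~Batra, and P.~Kohli. Multiple choice learning: Learning to produce multiple structured outputs. \emph{NIPS}, 2012.
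\bibitem{HMMS} S.~Hanneke, Q.~Meng, S.~Moran, and A.~Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
\bibitem{HMW} S.~Hanneke, S.~Moran, and T.~Waknine. List sample compression and uniform convergence. \emph{COLT}, 2024. arXiv:2403.10889.
\bibitem{MSTY} S.~Moran, O.~Sharon, I.~Tsubari, and S.~Yosebashvili. List online classification. \emph{COLT}, 2023.
\bibitem{NR77} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Partitions of finite relational and set systems. \emph{Journal of Combinatorial Theory, Series A}, 22, 1977.
\bibitem{NR87} J.~Ne\v{s}et\v{r}il and V.~R\"odl. Strong Ramsey theorems for Steiner systems. \emph{Transactions of the American Mathematical Society}, 303, 1987.
\bibitem{NR89} J.~Ne\v{s}et\v{r}il and V.~R\"odl. The partite construction and Ramsey set systems. \emph{Discrete Mathematics}, 75, 1989.
\bibitem{Pab24} C.~Pabbaraju. Multiclass learnability does not imply sample compression. \emph{ALT}, 2024.
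\bibitem{Pab26} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\end{thebibliography}

\end{document}
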